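# Held-Out Names Measure Weight Tying: Is Generalisation Enough for Causal Abstraction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal abstraction becomes vacuous when alignment maps may be arbitrary bijections. A proposed safeguard is to ask that the map **generalise**. Its supporting evidence is that non-linear maps transfer to held-out names on a trained language model, but not on a random one. We determine what this test measures. For almost every transformer, every layer, and every algorithm that treats names as symbols, the best interchange intervention accuracy on held-out names equals a single number, the **tying score**. This score depends only on the number of candidate answers and on the joint law of a name's embedding and unembedding. No learner exceeds it, and fitting two-layer reversible networks attains it in the limit. It is at chance for independent embedding tables and is 100% for tied ones. For Gaussian tables and two candidates, six bits of mutual information already give 99%. The main step is a new injectivity theorem: almost every transformer's hidden states determine the embeddings of unknown tokens, without a vocabulary to compare against. For maps confined to the last position of a random transformer of width $d$, we show that accuracy tends to one exactly when the correlation between the tables is much larger than $d^{-1/2}$.

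## 1 Introduction

Causal abstraction explains a neural network by matching its response to interventions with that of an algorithm (Beckers and Halpern, 2019; Geiger et al., 2024). The match is made through an **alignment map**. Sutter et al. (2025) proved that unrestricted maps can match essentially any algorithm to any network that solves the task. Their construction memorises a countable input space, so it says nothing about unseen inputs.

They also report an experiment that points to a remedy (their App. I.2.3). In indirect object identification (IOI), they fit a non-linear map on one set of names and test it on another. The map transfers perfectly on a trained Pythia model and fails on a randomly initialised one. They suggest that generalisation should therefore be central to causal abstraction analyses, a view also developed by Geiger et al. (2025).

We ask: *which property of a network does this experiment detect?* An intervention can produce an unseen name only if it points the residual stream towards that name's unembedding. The alignment map, however, observes only functions of the name's embedding. We prove that this gap is the only obstacle. The optimal held-out accuracy is the accuracy with which embeddings can be used to point at unembeddings (Theorem 1). The layers' weights and the algorithm do not affect it.

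The proof must recover unseen names from hidden states. Existing injectivity theorems concern countably many prompts over a fixed vocabulary (Sutter et al., 2025; Nikolaou et al., 2025). Unseen embeddings range over a continuum, on which transformers can fail to be injective. We show that ending the prompt with one known token restores injectivity almost everywhere (Theorem 2).

We then compute the optimal accuracy (Proposition 1) and treat maps that act on the last position alone (Theorem 3). These results explain the reported failure: Pythia's two embedding tables are initialised independently. If they were tied, the random model would pass the test for every symbolic algorithm, given enough training names and a large enough map.

## 2 Background

### 2.1 Templates and Names

We use templates in the sense of Boix-Adserà et al. (2024). Fix a length $n$ and a finite set of **ordinary tokens**. A **template** $\tau$ is a string of $n$ symbols, each an ordinary token or one of the **slots** $1,\dots,k$. Every slot occurs, and slots are numbered in order of first occurrence. An IOI template with $k=2$ is "When [1] and [2] met, [2] gave a book to".

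A **name** is a token given by an embedding and an unembedding, $(e,u)\in\mathbb R^d\times\mathbb R^d$. Names come from a population $\mu$. A **prompt** is a template whose slots are filled with independent draws from $\mu$. We write $z=(e_1,\dots,e_k)\in\mathbb R^{kd}$ for their embeddings.

### 2.2 Transformers

Let $P$ be the orthogonal projection onto $\mathbf 1^\perp\subset\mathbb R^d$. For a fixed $\varepsilon>0$, let
$$\mathrm{norm}(x)=Px\big/\sqrt{\|Px\|^2/d+\varepsilon}.$$
Row $t$ of the input $H^0\in\mathbb R^{n\times d}$ is $x_t$, the token's embedding plus a learned position vector $p_t$. We also allow $p_t=0$, with or without rotary attention. The layers compute
$$H^\ell=H^{\ell-1}+M_\ell(H^{\ell-1})\,W_\ell,\qquad \ell=1,\dots,L.\tag{1}$$

The function $M_\ell$ first applies $\mathrm{norm}$ to each row, with a gain and a bias. It then returns the concatenated heads of causal softmax attention, or the hidden units of an MLP, or both side by side as in Pythia. The MLP activation is real-analytic, such as GELU. Layer 1 contains attention. The output matrix $W_\ell$ is used nowhere else, and an output bias is a constant column of $M_\ell$.

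The logit of a name is $\langle\mathrm{norm}(H^L_n),u\rangle$, where $H^L_n$ is the last row. Thus the final gain is absorbed into $u$ and there is no final bias.

The vector $\theta$ collects all parameters other than the names. The layers' gains and biases may either belong to $\theta$ or be frozen at one and zero. We write $H^\ell_\tau(\theta,z)$ for the hidden state of a prompt. It is analytic in $(\theta,z)$. For fixed $\theta$, each update in (1) is bounded, because normalised rows are bounded.

## 3 Causal Abstraction on Held-Out Names

A **site** is either a whole layer $\ell\ge1$ or its last position. Its state is a vector $h\in\mathbb R^D$, with $D=nd$ or $D=d$. An **alignment map** is a Borel bijection $\phi$ of $\mathbb R^D$. For an algorithm with $r$ inner nodes, fix a partition of the coordinates into non-empty blocks $B_0,\dots,B_r$. Block $B_i$ represents node $i$, and $B_0$ is unused.

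A **trial** first draws, from any fixed distribution, a non-empty set $S\subseteq\{1,\dots,r\}$, a base template, and a source template for each $i\in S$. All slots are then filled with independent names, which gives states $h_0$ and $(h_i)_{i\in S}$. The **interchange intervention** forms the vector that equals $\phi(h_i)$ on $B_i$ for $i\in S$ and equals $\phi(h_0)$ elsewhere. It applies $\phi^{-1}$ to this vector and resumes the base computation. The algorithm is likewise run on the base prompt, with each node $i\in S$ set to its value on source $i$.

Each trial has $m\ge2$ **candidate** names, one of which is the algorithm's answer. In IOI, these are the two names in the base prompt.

**Definition 1.** The **held-out interchange intervention accuracy** $\mathrm{IIA}(\phi)$ is the probability that, in a fresh trial, the algorithm's answer has a strictly larger logit than every other candidate.

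A learner may choose $\phi$ using $\theta$, $\mu$ and any number of training trials. It does not see the names of the test trial.

Like Sutter et al. (2025), we fit reversible networks (Gomez et al., 2017). One such layer splits $h$ into halves $(h',h'')$, adds $F(h'')$ to $h'$, and then adds $G(h')$ to $h''$. By a **RevNet** we mean two such layers. Its four coupling functions are MLPs with one hidden layer of any width and a fixed continuous, non-polynomial activation.

**Definition 2.** For independent names $(e_j,u_j)\sim\mu$, the **tying score** is
$$\kappa_m(\mu)=\sup_w\ \Pr\Big[\langle w(e_1,\dots,e_m),\,u_1-u_j\rangle>0\ \text{ for } j=2,\dots,m\Big],$$
where $w$ ranges over Borel maps from $\mathbb R^{md}$ to $\mathbf 1^\perp$.

This definition involves neither the network's layers nor the algorithm.

## 4 Optimal Held-Out Accuracy is the Tying Score

We make four assumptions.

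1. **Diffuse names.** The law of $e$ has a density. This holds at a Gaussian initialisation, and for any population after an arbitrarily small Gaussian perturbation.
2. **Sufficient width.** The width $d$ is even and $d\ge k+2$.
3. **Ordinary last token.** Every template ends in an ordinary token.
4. **Symbolic algorithm.** The set $S$ and the templates of a trial determine which $m$ distinct slots of its prompts hold the candidates, and which of them holds the answer.

The ABAB-ABBA algorithm tested by Sutter et al. (2025) is symbolic. So is any algorithm that only moves names and compares them for equality. We do not assume that the network solves the task.

**Theorem 1.** *There is a Lebesgue-null set of weights $\theta$ outside which the following holds. Take any whole layer as the site, any partition, any trial distribution, and any population and algorithm, subject to Assumptions 1–4. Then*
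$$\sup_{\phi\ \text{Borel}}\mathrm{IIA}(\phi)\;=\;\sup_{\phi\ \text{RevNet}}\mathrm{IIA}(\phi)\;=\;\kappa_m(\mu).$$
*Moreover, there are finite families $\mathcal V_N$ of RevNets, depending only on $D$ and the activation, with this property: if $\hat\phi_N\in\mathcal V_N$ maximises accuracy on $N$ independent training trials, then $\mathrm{IIA}(\hat\phi_N)\to\kappa_m(\mu)$ almost surely.*

*The bound $\mathrm{IIA}(\phi)\le\kappa_m(\mu)$ holds for every $\theta$ and at every site.*

*Proof.* See App. A. ∎

The null set does not depend on $\mu$ or on the algorithm. Any given weights, including trained ones, almost surely avoid it after an arbitrarily small Gaussian perturbation. The lower bound rests on the following result.

**Theorem 2.** *Under Assumptions 2 and 3, for almost every $\theta$ and every layer $\ell$, there is a Borel map that sends $H^\ell_\tau(\theta,z)$ to $(\tau,z)$ for every template $\tau$ and almost every $z\in\mathbb R^{kd}$.*

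*Proof.* See App. B. ∎

Assumption 3 cannot be dropped. Without it, the conclusion fails on an open set of weights (App. B.2).

## 5 Tied, Untied and Partly Tied Models

**The value of the score.** Let $I$ be the mutual information between $e$ and $Pu$, in nats. Let $\Phi$ be the standard normal distribution function.

**Proposition 1.** *Under Assumption 1, the following hold.*

*(a) For every population, $\kappa_m\le 1/m+\sqrt{mI/2}$. In particular, independent tables give $\kappa_m\le1/m$.*

*(b) If $u=\Gamma e$ for an invertible matrix $\Gamma$, and $m<d$, then $\kappa_m=1$.*

*(c) Let $(e,Pu)$ be a non-degenerate Gaussian on $\mathbb R^d\times\mathbf 1^\perp$, with canonical correlations $\rho_1,\dots,\rho_{d-1}$. Then, for independent standard normals $g_i$,*
$$\kappa_2=\mathbb E\,\Phi\Bigg(\sqrt{\sum_i\frac{\rho_i^2}{1-\rho_i^2}\,g_i^2}\Bigg)\ \ge\ 1-\tfrac12\exp(-I).$$

*Proof.* See App. C. ∎

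Part (b) covers weight tying (Press and Wolf, 2017). Part (c) shows that much less suffices. With $d=1024$ and all correlations equal to $0.1$, every symbolic algorithm with two candidates can reach a held-out accuracy above 99.7% on an untrained network.

**Aligning the last position only.** Alignment maps are often applied at a single position. Its $d$ coordinates are fewer than the $kd$ degrees of freedom of $k\ge2$ names, so a different argument is needed.

Consider a **random GPT-2-style model**. Its layers alternate between attention and MLPs of width $4d$, and the activation grows at most linearly. Attention has $J\ge k$ heads of dimension $d/J$ and is not rotary. Position vectors and ordinary embeddings are $\mathcal N(0,I_d)$, and matrix entries are $\mathcal N(0,1/\text{fan-in})$, all independently. Gains are one and biases are zero. Names satisfy
$$u=\rho\,e+\sqrt{1-\rho^2}\,\tilde e,\qquad e,\tilde e\sim\mathcal N(0,I_d)\text{ independent}.$$
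We let $d\to\infty$ through multiples of $2J$, with $\rho=\rho(d)\in[0,1]$. The depth, the number of heads and the task stay fixed.

**Theorem 3.** *In this model, take the last position of any layer as the site, with any partition, and let Assumptions 3 and 4 hold. Then $\sup_{\phi\ \text{RevNet}}\mathrm{IIA}(\phi)\to1$ in probability if and only if $\rho\sqrt d\to\infty$. If $\rho\sqrt d\to0$, no alignment map exceeds $1/m+o(1)$.*

*Proof.* See App. D. ∎

The idea is that random attention scores act as hashes of the names. The position vectors carry these hashes to the last position, where equal hashes reveal which name was repeated.

## 6 Discussion

**What the name-split experiment shows.** Pythia has untied tables (Biderman et al., 2023), which are independent at initialisation. By Proposition 1(a), no learner can beat chance on names whose output tokens are held out, whatever its capacity or data.

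The same holds, in expectation over the initialisation, if training uses a softmax over the full vocabulary. Exchanging the unembedding rows of two held-out tokens preserves the law of the network, the training loss and all hidden states. It also exchanges the two tokens' logits.

Success on the trained model does not single out an algorithm either. The upper bound in App. A also applies when no intervention is made. So if a model has accuracy $a$ on *any* symbolic task with $m$ held-out candidates, then $\kappa_m\ge a$. Under Theorem 1, the optimal held-out accuracy is then at least $a$ for *every* symbolic algorithm with $m$ candidates.

**Choosing a control.** Re-initialising a model destroys both its layers and the dependence between its tables. A control aimed at the layers should keep both tables and re-initialise everything else. Theorem 1 gives this control the same optimal value as a generic trained model. At a whole layer, any gap between them must therefore come from limits on the map's size, its data or its optimisation. Interpreting that gap brings back the accuracy–complexity trade-off of Sutter et al. (2025).

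**Other failures of causal abstraction.** Makelov et al. (2024) and Sutter et al. (2026) show that linear alignments can connect a direction that discriminates inputs to an unrelated direction that steers outputs. The latter work assumes that both directions exist. With held-out names, the required steering direction changes in every trial and is never observed in training. The tying score measures how well it can be inferred.

**Unseen symbols.** Boix-Adserà et al. (2024) study when training a *network* generalises to unseen symbols. Following Marcus (1998), they use symmetry to prove that MLPs fail, and they identify copying an unseen symbol as a separate difficulty for transformers. Our chance-level bound is a symmetry argument of the same kind. Our contribution is the matching lower bound for interventions on a frozen network.

**Injectivity.** Sutter et al. (2025) exploit the linear dependence of a layer on its output matrix. Madden et al. (2024) and Nikolaou et al. (2025) combine analyticity with a single witness. We use both ideas. Those proofs end in a union bound over pairs of prompts, which is unavailable on a continuum. We replace it by a condition on one tangent space. Barański et al. (2020) prove almost-everywhere injectivity for generic linear perturbations of a map, but a transformer's weights do not supply arbitrary linear perturbations.

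## 7 Conclusion

With expressive alignment maps and enough data, generalisation to unseen names measures how well a model's embeddings predict its unembeddings. It can separate a trained model from a random one while giving no evidence about the algorithm under test.

**Limitations.** Our results are theoretical, and we ran no experiments. The learner in Theorem 1 maximises training accuracy exactly. We bound neither its width nor its sample size, and we do not analyse gradient descent. Names are single tokens, all nodes are aligned at one site, and accuracy checks only outputs. For last-position maps, our lower bound covers wide random models with position vectors. Trained models and rotary attention remain open at that site. Other forms of generalisation, such as transfer to new tasks, may be more informative.

## A Proof of Theorem 1

List the candidates so that the answer comes first. A vector $w\in\mathbf 1^\perp$ **selects the answer** if $\langle w,u_1-u_j\rangle>0$ for all $j=2,\dots,m$.

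**Upper bound.** Fix $\theta$ and $\phi$. Condition on $S$, the templates, and all names that are not candidates. By Assumption 4, the candidates remain independent draws from $\mu$. After the intervention, $\mathrm{norm}(H^L_n)$ lies in $\mathbf 1^\perp$ and is a Borel function of their embeddings. It therefore selects the answer with probability at most $\kappa_m$.

**Lower bound.** Let $\theta$ satisfy Theorem 2, and let $w$ be any map in Definition 2. By Assumption 1, the states of a trial almost surely determine its templates and embeddings in a Borel way. Hence there are Borel maps $w_S$ with
$$w_S\big(h_0,(h_i)_{i\in S}\big)=w(e_1,\dots,e_m)\quad\text{almost surely}.$$
The base and source embeddings differ almost surely, so their states do too. By Lemma 1 below, the supremum of IIA over RevNets with rational parameters is at least the probability that $w$ selects the answer. Taking the supremum over $w$ gives $\kappa_m$.

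**Learning.** Enumerate the RevNets with rational parameters, and let $\mathcal V_N$ contain the first $N$. By Hoeffding's inequality, the probability that some member's training accuracy differs from its IIA by more than $\delta$ is at most $2N\exp(-2N\delta^2)$. This is summable in $N$. By Borel–Cantelli, $\mathrm{IIA}(\hat\phi_N)-\max_{\mathcal V_N}\mathrm{IIA}\to0$ almost surely. The maximum tends to $\kappa_m$ by the two bounds above. ∎

### A.1 A Lemma for Theorem 1

The lemma adapts to RevNets a device of Sutter et al. (2025): each mixed latent code is sent to an unused state that has the desired output.

**Lemma 1.** *Fix any $\theta$, any site with $D$ even, and Borel maps $w_S:(\mathbb R^D)^{1+|S|}\to\mathbf 1^\perp$. Over RevNets with rational parameters,*
$$\sup_\phi\mathrm{IIA}(\phi)\ \ge\ \Pr\big[w_S(h_0,(h_i)_{i\in S})\text{ selects the answer}\big]-\Pr\big[h_i=h_0\text{ for some }i\in S\big].$$

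*Proof.* We may take $w_S$ to have unit length, since the zero vector selects nothing. Let $E_\delta$ be the event that $\langle w_S,u_1-u_j\rangle>2\delta\|u_1-u_j\|$ for all $j\ge2$. On $E_\delta$, every vector within $2\delta$ of $w_S$ selects the answer. As $\delta\downarrow0$, $\Pr[E_\delta]$ increases to the first probability in the lemma. Fix $\delta>0$.

*Step 1: discretisation.* For $a\in\mathbb Z^D$, call $s(a+[0,1)^D)$ a **cell** and $s(a+[0,1-\eta]^D)$ its **core**. Under any Borel probability measure, a Borel function can be approximated in probability by functions that are constant on dyadic cubes. So for a small dyadic $s$ there are unit vectors $\tilde w_S\in\mathbf 1^\perp$, depending only on the cells of the states, such that each of the following fails with probability at most $\delta$:

- $\|\tilde w_S-w_S\|\le\delta$;
- distinct states of the trial lie in distinct cells.

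Next choose $\eta>0$ and finitely many cells $a^{(1)},\dots,a^{(q)}$ whose cores contain all states of the trial, except with probability $\delta$.

*Step 2: a finite table.* The updates after the site are bounded. If the last row at the site is within a fixed distance of $\lambda\tilde w$, then the direction of $\mathrm{norm}(H_n^L)$ tends uniformly to $\tilde w$ as $\lambda\to\infty$. Hence, for each unit $\tilde w\in\mathbf 1^\perp$, infinitely many cells **steer to** $\tilde w$, meaning that all their points give a final direction within $\delta$ of $\tilde w$.

For $\mathbf i=(i_0,\dots,i_r)\in\{1,\dots,q\}^{r+1}$, let $\mathrm{code}(\mathbf i)\in\mathbb Z^D$ equal $i_j$ on every coordinate of $B_j$. Set $\pi(a^{(i)})=\mathrm{code}(i,\dots,i)$.

For each non-constant $\mathbf i$, put $S=\{j:i_j\ne i_0\}$. Pick a cell $b(\mathbf i)$, not used before, that steers to $\tilde w_S(a^{(i_0)},(a^{(i_j)})_{j\in S})$. Set $\pi(b(\mathbf i))=\mathrm{code}(\mathbf i)$. This defines an injection $\pi$ from a finite subset of $\mathbb Z^D$ into $\mathbb Z^D$.

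*Step 3: four shears realise the table.* Consider integer-valued shears
$$a'\mathrel{+}=F_1(a''),\qquad a''\mathrel{+}=G_1(a'),\qquad a'\mathrel{+}=F_2(a''),\qquad a''\mathrel{+}=G_2(a').$$
Give $F_1$ widely separated values, so that after the first shear the points of the domain have distinct first halves. Likewise choose $G_2$ so that undoing the last shear gives the targets distinct second halves. Then $G_1$ can move each point's second half to that of its undone target. After this, $F_2$ can move each first half to that of the target. The composition agrees with $\pi$.

Multiply these four functions by $s$, and regard each as constant on the cores of the finitely many half-dimensional cells involved. These cores are disjoint and compact, so the functions extend continuously. We obtain a two-layer reversible map $\phi$, with continuous couplings, that translates the core of $a$ onto the core of $\pi(a)$.

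*Step 4: the intervention.* Suppose that $E_\delta$ and the three events of Step 1 hold, and that no source state equals $h_0$. Let $h_j$ lie in cell $a^{(i_j)}$, and put $i_j=i_0$ for nodes $j\notin S$. Then $S=\{j:i_j\neq i_0\}$.

Cores are products of intervals, so the mixed latent vector lies in the core of $\mathrm{code}(\mathbf i)$. Its preimage lies in $b(\mathbf i)$. The final direction is therefore within $2\delta$ of $w_S$ and selects the answer. Thus
$$\mathrm{IIA}(\phi)\ge\Pr[E_\delta]-\Pr[h_i=h_0\text{ for some }i\in S]-3\delta.$$

*Step 5: MLP couplings.* MLPs with one hidden layer and a continuous non-polynomial activation approximate continuous functions uniformly on compact sets (Leshno et al., 1993). By continuity, rational parameters suffice. The resulting RevNets and their inverses converge locally uniformly to $\phi$ and $\phi^{-1}$, so the logits converge in every trial. Success is defined by strict inequalities. By Fatou's lemma, the lower limit of their accuracies is at least $\mathrm{IIA}(\phi)$. Now let $\delta\downarrow0$. ∎

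## B Transformers are Almost Surely Injective on Unseen Tokens

We use two standard facts.

- An analytic function on a connected open set is identically zero or has a null zero set (Mityagin, 2020).
- An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Lusin–Souslin; Kechris, 1995, §15).

Fix a layer $\ell\ge1$ and a template $\tau$. Let $T\subseteq\mathbb R^{n\times d}$ be the image of the derivative $D_zH^\ell_\tau(\theta,z)$. Call $(\theta,z)$ **regular** if

(i) this derivative is injective, and

(ii) no non-zero $c\in\mathbb R^n$ satisfies $cv^\top\in T$ for all $v\in\mathbb R^d$.

By Lemma 2 below, the regular points form an open set $U_\tau$ of full measure.

**Proof of Theorem 2.** We construct Borel sets $\Omega^\ell_\tau$ of pairs $(\theta,z)$, each of full measure, such that
$$(\tau,\theta,z)\mapsto\big(\theta,H^\ell_\tau(\theta,z)\big)$$
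is injective on their disjoint union. Fubini's theorem and the Lusin–Souslin theorem then give the result.

*Base case.* Let $\Omega^0_\tau$ be the set on which the ordinary embeddings and the $k$ name embeddings are all distinct. After subtracting the position vectors, the rows of $H^0$ identify the ordinary tokens. The remaining rows identify the slots and $z$.

*Induction step.* We show that collisions created by layer $\ell$ between regular points form a null set. By (i) and the analytic inverse function theorem, each $U_{\tau'}$ is covered by countably many open sets $O$ with the following property. For some projection $\Pi$ onto $kd$ coordinates, the map
$$(\theta,z')\mapsto\big(\theta,\Pi H^\ell_{\tau'}(\theta,z')\big)$$
is an analytic diffeomorphism from $O$ onto an open set $O'$.

Fix $\tau,\tau'$, possibly equal, and one such $O$. Consider the open set
$$V=\big\{(\theta,z)\in U_\tau:(\theta,\Pi H^\ell_\tau(\theta,z))\in O'\big\}.$$
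On $V$, the inverse diffeomorphism defines an analytic function $z'=\gamma(\theta,z)$. The point $(\theta,\gamma(\theta,z))$ is the only point of $O$ that can collide with $(\theta,z)$, and points of $U_\tau\setminus V$ collide with no point of $O$.

Let $C\subseteq V$ be the Borel set on which
$$H^\ell_\tau(\theta,z)=H^\ell_{\tau'}\big(\theta,\gamma(\theta,z)\big)\tag{2}$$
holds while the two states at layer $\ell-1$ differ.

Suppose that $C$ has positive measure. Then it has positive measure in some connected component of $V$. By analyticity, (2) holds throughout that component. We may therefore differentiate (2) at a point of $C$ in the component. Let $T$ and $T'$ be the images of the $z$-derivatives at the two colliding points.

Differentiating in $z$ gives $T\subseteq T'$. Both spaces have dimension $kd$, so $T=T'$.

Now let $M$ and $M'$ be the values of $M_\ell$ at the two points. For fixed name embeddings, neither $H^{\ell-1}$ nor $M_\ell$ depends on $W_\ell$. Differentiating (2) in an arbitrary direction $\dot W$ of $W_\ell$ therefore gives
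$$(M-M')\,\dot W=D_zH^\ell_{\tau'}\cdot D_{W_\ell}\gamma\,[\dot W]\ \in\ T'=T.\tag{3}$$

The two states differ before layer $\ell$ and agree after it, so $M\ne M'$ by (1). Let $c$ be a non-zero column of $M-M'$. Take $\dot W$ to have $v^\top$ in the corresponding row and zeros elsewhere. Then (3) gives $cv^\top\in T$ for every $v$, contradicting (ii). Hence $C$ is null.

Obtain $\Omega^\ell_\tau$ from $\Omega^{\ell-1}_\tau\cap U_\tau$ by removing the countably many sets $C$. Two remaining points that collide at layer $\ell$ must also collide at layer $\ell-1$. By the induction hypothesis, they are equal. ∎

### B.1 Almost Every Point is Regular

**Lemma 2.** *Under Assumptions 2 and 3, for every $\ell\ge1$ and $\tau$, the regular points form an open set of full measure.*

*Proof.* Let $v_1,\dots,v_d$ be a basis of $\mathbb R^d$. Regularity is equivalent to injectivity of the linear map
$$\Lambda(c,\zeta^1,\dots,\zeta^d)=\big(cv_i^\top-D_zH^\ell_\tau\,\zeta^i\big)_{i=1}^d,\qquad c\in\mathbb R^n,\ \zeta^i\in\mathbb R^{kd}.$$
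Since $\det(\Lambda^\top\Lambda)$ is analytic in $(\theta,z)$, it suffices to find one regular point.

Choose orthonormal vectors $b_0,\dots,b_k\in\mathbf 1^\perp$, which is possible as $d\ge k+2$. Set all gains to one. Set all biases, position vectors and queries to zero, so that attention is uniform over each prefix. Let one value coordinate of layer 1 compute $\langle b_0,\mathrm{norm}(x)\rangle$, and let the corresponding row of $W_1$ be $\mathbf 1^\top$. Set every other row of every output matrix to zero. Then, at every layer $\ell\ge1$,
$$H^\ell_t=x_t+\frac1t\sum_{t'\le t}\langle b_0,\mathrm{norm}(x_{t'})\rangle\,\mathbf 1.\tag{4}$$

Take $e_j=b_0+b_j$, and put $s^2=2/d+\varepsilon$. The gradient of $\langle b_0,\mathrm{norm}(\cdot)\rangle$ at $e_j$ is
$$g_j=\frac{b_0}{s}-\frac{b_0+b_j}{ds^3}.$$
These $k$ vectors lie in $\mathbf 1^\perp$ and are linearly independent. The derivative of (4) in the direction $\zeta=(\zeta_1,\dots,\zeta_k)$ is
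$$\zeta_{\tau_t}+\frac1t\sum_{t'\le t}\langle g_{\tau_{t'}},\zeta_{\tau_{t'}}\rangle\,\mathbf 1,\tag{5}$$
where terms at ordinary positions are zero.

For (i), suppose that (5) vanishes for all $t$. Applying $P$ gives $P\zeta_j=0$ for all $j$. The inner products then vanish, and so $\zeta=0$.

For (ii), suppose that $cv^\top\in T$ for all $v$. Take a non-zero $v\in\mathbf 1^\perp$ and a corresponding $\zeta$. Applying $P$ to (5) gives $P\zeta_{\tau_t}=c_tv$. Thus $c$ vanishes at ordinary positions and takes a single value $c^{(j)}$ on the $n_j\ge1$ occurrences of slot $j$. The last position is ordinary, so its row gives
$$\Big\langle\sum_j n_jc^{(j)}g_j,\ v\Big\rangle=0.$$
This holds for all $v\in\mathbf 1^\perp$. Independence of the $g_j$ forces $c=0$. ∎

### B.2 Why the Last Token Matters

Suppose that slot $k$ occurs only at the last position. With the other names fixed, $e_k$ affects only the last row. It does so through the identity plus a bounded smooth map, which is a proper map of degree one.

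In (4), replace $\mathbf 1$ by $-\lambda b_0$. The Jacobian determinant at $e_k=b_0+b_k$ becomes $1-\lambda\langle g_k,b_0\rangle/n$. Since $\langle g_k,b_0\rangle>0$, this is negative for large $\lambda$, and it stays negative for all nearby weights.

For any such weights, Sard's theorem gives a regular value that has a preimage with negative determinant. Since the degree is one, it has another preimage. The implicit function theorem then gives a diffeomorphism between two disjoint open sets of $z$ that preserves $H^\ell_\tau$. No map can invert $H^\ell_\tau$ almost everywhere on both sets.

## C Proof of Proposition 1

**(a)** If the $Pu_j$ are independent of the embeddings, they are exchangeable given $w$. The first candidate then wins strictly with probability at most $1/m$. In general, the joint law of the $m$ pairs $(e_j,Pu_j)$ has relative entropy $mI$ from this independent law. By Pinsker's inequality, the probability of any event changes by at most $\sqrt{mI/2}$.

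**(b)** The vectors $Pu_j=P\Gamma e_j$ are independent and have densities on a space of dimension $d-1\ge m$. They are therefore almost surely linearly independent. Let $w$ be the component of $Pu_1$ orthogonal to the others. It is a function of the embeddings, and $\langle w,u_1-u_j\rangle=\|w\|^2>0$.

**(c)** Pass to canonical coordinates, transforming $w$ dually. Given $e_1$ and $e_2$, the vector $P(u_1-u_2)/\sqrt2$ has independent coordinates $\mathcal N(\rho_ig_i,1-\rho_i^2)$. Here the $g_i$ are canonical coordinates of $(e_1-e_2)/\sqrt2$. A non-zero $w$ succeeds with conditional probability
$$\Phi\Bigg(\frac{\sum_iw_i\rho_ig_i}{\sqrt{\sum_iw_i^2(1-\rho_i^2)}}\Bigg).$$
Maximising over $w$ by Cauchy–Schwarz gives the formula.

For $x\ge0$ we have $1-\Phi(x)\le\frac12\exp(-x^2/2)$. Also, $\mathbb E\exp(-\lambda g_i^2/2)=(1+\lambda)^{-1/2}$. Therefore
$$1-\kappa_2\le\tfrac12\prod_i\sqrt{1-\rho_i^2}=\tfrac12\exp(-I).\qquad∎$$

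## D Proof of Theorem 3

**Necessity.** Conditioning on all but two candidates shows that $\kappa_m\le\kappa_2$. For $\rho<1$, all $d-1$ canonical correlations equal $\rho$. Proposition 1(c) and the concavity of $x\mapsto\Phi(\sqrt x)$ give
$$\mathrm{IIA}(\phi)\le\Phi\Big(\rho\sqrt d\big/\sqrt{1-\rho^2}\Big).$$
This stays away from one along any subsequence on which $\rho\sqrt d$ is bounded. If $\rho\sqrt d\to0$, then $I=-\frac{d-1}2\log(1-\rho^2)\to0$, and Proposition 1(a) gives the last claim.

**Sufficiency.** Assume that $\rho\sqrt d\to\infty$. We construct the maps $w_S$ of Lemma 1 from $\theta$ and the last-position states. The symbols $O_P$ and $o_P$ refer to the joint randomness of weights and names.

Fix one prompt with template $\tau$. Write $\mathrm{norm}(x_t)=Px_t/\sigma_t$, so that $\sigma_t\to\sigma=\sqrt{2+\varepsilon}$ in probability. Let head $i$ of layer 1 have query, key, value and output matrices $Q_i,K_i,V_i,O_i$. Let $\alpha_{it}$ be its attention from position $n$ to position $t$. The state at the site is
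$$h=x_n+\sum_{i=1}^JO_iV_iy_i+R,\qquad y_i=\sum_t\alpha_{it}\,Px_t/\sigma_t,$$
where $R$ is the sum of the updates of layers $2,\dots,\ell$.

*Step 1: reading one head.* Put $f_i=J\sigma\,(O_iV_i)^\top h$. Let $v$ be any function of the embeddings, unembeddings and position vectors with $\|v\|=O_P(\sqrt d)$. We claim that
$$\langle v,f_i\rangle=\sum_t\alpha_{it}\frac{\sigma}{\sigma_t}\langle v,Px_t\rangle+O_P(\sqrt d).\tag{6}$$

Let $G$ have $p\le d$ rows and independent $\mathcal N(0,1/d)$ entries. Let $a,b,c$ be vectors of norm $O_P(\sqrt d)$ that are independent of $G$. Then
$$\langle Ga,Gb\rangle=\tfrac pd\langle a,b\rangle+O_P(\sqrt d),\qquad\langle c,Ga\rangle=O_P(\sqrt d),\tag{7}$$
because the conditional variances are at most $2p\|a\|^2\|b\|^2/d^2$ and $\|a\|^2\|c\|^2/d$.

All weight matrices have operator norm $O_P(1)$, and normalised rows have norm at most $\sqrt d$. Hence every row of every $M_{\ell'}$ has norm $O_P(\sqrt d)$.

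Now expand $\langle O_iV_iv,h\rangle$. Two uses of the first estimate in (7) show that head $i$ contributes $\langle v,y_i\rangle/J+O_P(\sqrt d)$. Every other term is linear in a Gaussian matrix that is independent of its other factors. This matrix is $O_i$ for the term $x_n$, it is $O_{i'}$ for another head $i'$, and it is $W_{\ell'}$ for the update of a layer $\ell'\ge2$. The second estimate bounds each such term by $O_P(\sqrt d)$. This proves (6).

Taking $v=p_t$ gives
$$\hat\alpha_{it}:=\langle p_t,f_i\rangle/d=\alpha_{it}+o_P(1).\tag{8}$$

Let $A_{ij}=\sum_{t:\tau_t=j}\alpha_{it}$ be the total attention that head $i$ pays to slot $j$. For a name $(e,u)$, the product $\langle Pu,x_t\rangle$ is $\rho d+O_P(\sqrt d)$ if the name is at position $t$, and $O_P(\sqrt d)$ otherwise. Since $\rho\sqrt d\to\infty$, taking $v=Pu$ gives
$$\frac{\langle Pu,f_i\rangle}{\rho d}=\begin{cases}A_{ij}+o_P(1)&\text{if the name fills slot }j,\\ o_P(1)&\text{if it belongs to another prompt.}\end{cases}\tag{9}$$

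*Step 2: attention hashes the tokens.* Define the linear functionals
$$\xi_i(v)=\frac{\langle Q_i\,\mathrm{norm}(x_n),\,K_iPv\rangle}{\sigma\sqrt{d/J}}.$$
Let $v$ range over the finitely many name embeddings, ordinary embeddings and position vectors. Given these vectors and the queries, the values $\xi_i(v)$ are centred Gaussians, independent across heads. Within head $i$, their covariance is
$$\frac{\|Q_i\,\mathrm{norm}(x_n)\|^2}{\sigma^2\,d/J}\cdot\frac{\langle Pv,Pv'\rangle}{d},$$
which tends in probability to $2/\sigma^4$ if $v=v'$ and to zero otherwise. So these values converge jointly in law to independent, non-degenerate Gaussians.

The attention score of position $t$ is $(\sigma/\sigma_t)\,\xi_i(x_t)=\xi_i(x_t)+o_P(1)$. In particular, $1/\alpha_{it}=O_P(1)$.

*Step 3: recovering the template.* By the second estimate in (7), the inner product of $h$ with an ordinary embedding is $d+O_P(\sqrt d)$ for the last token and $O_P(\sqrt d)$ for any other. With probability tending to one, this identifies $x_n$, and hence the functional $\xi_1$. By (8), we can then compute
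$$\hat\xi_t=\log(\hat\alpha_{1t}/\hat\alpha_{1n})+\xi_1(x_n)-\xi_1(p_t)=\xi_1(x_t-p_t)+o_P(1).$$
This estimates the hash of the token at position $t$.

Each template $\tau'$ defines an affine subspace of $\mathbb R^n$. Its vectors have the known hashes at the ordinary positions of $\tau'$ and are constant on each slot. Choose the template whose subspace is nearest to $(\hat\xi_t)_t$.

For $\tau'=\tau$, the distance is $o_P(1)$. For $\tau'\ne\tau$, it converges in law to an almost surely positive variable. To see this, note that distinct tokens have distinct hashes in the limit. At distance zero, the $k$ name hashes would have to occupy the $k$ slots of $\tau'$, and all ordinary tokens would have to agree. The numbering of slots would then force $\tau'=\tau$. So we recover $\tau$ with probability tending to one.

*Step 4: pointing at a name.* The matrix $A=(A_{ij})_{i,j\le k}$ converges in law to an analytic function of the limiting Gaussians. That function tends to the identity matrix when $\xi_i(e_i)\to\infty$ for all $i\le k$ with the other values fixed. Its determinant is therefore almost surely non-zero, and so $A^{-1}=O_P(1)$.

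From (8) and the recovered template, we obtain an estimate $\hat A=A+o_P(1)$. Define
$$w_j(h)=P\sum_{i\le k}(\hat A^{-1})_{ji}\,f_i,$$
with value zero whenever a step above is undefined. By (9), $\langle w_j(h),u\rangle/(\rho d)$ tends in probability to one for the name in slot $j$. It tends to zero for every other name in the trial.

*Step 5: conclusion.* Let $w_S$ recover all templates of the trial and use Assumption 4 to find the prompt and the slot $j$ that hold the answer. It returns $w_j$ evaluated at that prompt's state. By Step 4, this vector selects the answer with probability tending to one.

Finally, let $u$ belong to the first name of the base prompt. Then $\langle w_1(h_0),u\rangle/(\rho d)\to1$, while $\langle w_1(h_i),u\rangle/(\rho d)\to0$ for each source. Hence $\Pr[h_i=h_0]\to0$.

Apply Lemma 1 for each $\theta$ and average. This gives $\mathbb E_\theta\sup_\phi\mathrm{IIA}(\phi)\to1$. Since IIA is at most one, the supremum tends to one in probability. ∎
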